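# Limits of Perturbed Potentials in the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

We determine all the Γ-limits of the integrals $\int(|\dot u|^q/q+p_n(u))\,dt$, $q>1$, on curves in $\mathbf R^N$, $N\ge2$, when the potentials $p_n$ are arbitrary Borel functions with values in $[0,1]$. They are the lower semicontinuous autonomous integrals whose integrands satisfy the same bounds, are even in $\dot u$, and are concave functions of $|\dot u|^q$ along rays. For $N\geq 2$ we also find exactly which functions are effective Hamiltonians of bounded Lipschitz stationary ergodic potentials, and we find the closure of the set of periodic ones. Finally, in every dimension, we characterize the uniformly bounded perturbations of a bounded lower semicontinuous potential under which the problem is wellposed in $W^{1,q}$ for all boundary data.

*Keywords:* calculus of variations, variational convergence, wellposedness, effective Hamiltonian

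*2020 Mathematics Subject Classification:* 49J45, 49K40, 35B27

## 1. Introduction

A variational problem is stable if a small change of its integrand moves its solutions only a little. Ulam [22] asked when this happens, and Bobylev [4] and Sychev [20] gave answers for local minimizers under regularity assumptions. Bertirotti [3] studied the question within the theory of wellposedness [23]. For perturbations which do not contain the derivative and obey a uniform Lipschitz bound, she showed that Tikhonov wellposedness and variational convergence force the strong convergence of asymptotically minimizing sequences. She noted that the variational convergence of non-convex integrals had not been characterized, and she identified the weakest admissible convergence for linear perturbations of the Dirichlet integral.

Without the Lipschitz bound, a perturbation which does not contain the derivative can change the way in which the limit problem depends on the derivative. This has been known since [9]. The basic question is then which limit problems can occur.

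In this paper we answer that question for the functionals
$$I(u,p)=\int_0^T\big[f(\dot u(t))+p(u(t))\big]dt,\qquad f(v)=\frac{|v|^q}{q},\quad q>1,\tag{1.1}$$
where $p:\mathbf R^N\to[0,1]$ is a Borel function. For $N\ge2$, their Γ-limits are exactly the lower semicontinuous functionals $\int_0^T L(u,\dot u)\,dt$ with a Borel integrand satisfying, for all $x$ and $v$,
$$f(v)\le L(x,v)\le f(v)+1,\tag{1.2}$$
$$L(x,-v)=L(x,v),\tag{1.3}$$
$$\lambda\mapsto L(x,\lambda^{1/q}v)\ \text{ is concave on }(0,+\infty)\tag{1.4}$$
(Theorem 4.1). No continuity with respect to $x$ is assumed. Conditions (1.3) and (1.4) come from reversing and rescaling time. The substance of the theorem is that there is no other constraint.

The question is also central in homogenization. A periodic or stationary ergodic potential gives the Hamiltonian $\frac12|\xi|^2-p(x)$ an effective Hamiltonian $\overline H$ [16, 18, 19], and the relation between $p$ and $\overline H$ is poorly understood when $N\ge2$. Luo, Tran and Yu [17] began the study of the associated inverse problems; see also [21]. These papers obtain rigidity results and necessary conditions. We determine the range of the map $p\mapsto\overline H$ (Theorem 3.1 and Corollary 3.5). For $q=2$ the result reads as follows.

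> *Let $N\ge2$. A function $H$ is the effective Hamiltonian of a bounded Lipschitz stationary ergodic potential if and only if $H(\xi)-\frac12|\xi|^2$ is bounded and $H$ is a supremum of functions of the form $(a\cdot\xi)^2+c$.*

For periodic potentials we determine the closure of the range. We do not determine the periodic range itself.

The closest earlier results concern metrics. Isotropic Riemannian metrics are dense among symmetric Finsler metrics, by Braides, Buttazzo and Fragalà [5] and Davini [11]; see also [6], where paths are lengthened by oscillations. Häggström and Meester [12] realized every symmetric convex body as a limit shape in stationary first passage percolation. For $N\ge3$, symmetric rational polytopes are realized by periodic metrics, see [15] and its references.

By the Maupertuis principle, results of this kind correspond to prescribing one level set of $\overline H$. Here a single potential must produce all the level sets, and (1.4) shows that they cannot be chosen independently. We borrow the use of thin channels from Hedlund [13], their verification by subsolutions from Jing, Tran and Yu [15], and the superposition of sparse structures on infinitely many scales from [12]. The main new tool is Lemma 3.3. It provides a channel which has almost the prescribed cost at one velocity and is not too cheap at any other velocity, however large.

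We also return to the problem of [3]. For (1.1), in every dimension, wellposedness for all boundary data is equivalent to Γ-convergence up to additive constants (Theorem 5.2). No equicontinuity is required. When the unperturbed potential is continuous, this is in turn equivalent to two explicit conditions on the perturbations. Sufficient conditions for the stability of Γ-limits under perturbations of the potential were given in [3] and [7].

Section 2 collects definitions and a compactness result. Section 3 treats limits which do not depend on the position, and Section 4 the general case. Section 5 is devoted to wellposedness and Section 6 to examples.

## 2. Definitions and preliminaries

We denote by $|\cdot|$ the Euclidean norm and by $q'$ the conjugate exponent of $q$. The Legendre transform of $f$ is $f^*(\xi)=|\xi|^{q'}/q'$. We use $f$ and $f^*$ for scalar arguments as well. A *curve* is an element of $W^{1,q}([0,T],\mathbf R^N)$ for some $T>0$, and $X(x,y,T)$ is the set of curves with $u(0)=x$, $u(T)=y$.

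A *potential* is a Borel function $p:\mathbf R^N\to[0,1]$. The interval $[0,1]$ is only a normalization: any bounded interval is reduced to it by adding a constant and rescaling time and action. A *Lagrangian* is a Borel function $L$ satisfying (1.2). We write
$$F_L(u)=\int_0^TL(u,\dot u)\,dt,\qquad V_L(x,y,T)=\inf_{X(x,y,T)}F_L,\qquad V_p=V_{f+p}.$$
We call $L$ *closed* if $F_L$ is weakly sequentially lower semicontinuous on every $X(x,y,T)$. This holds if $L$ is lower semicontinuous and convex in $v$ [14].

**Definition 2.1.** The functionals $F_{L_n}$ Γ-converge to a functional $F$ if, for every $X=X(x,y,T)$ and every $u\in X$,

(1) $\liminf_nF_{L_n}(u_n)\ge F(u)$ whenever $u_n\rightharpoonup u$ in $X$;

(2) $F_{L_n}(u_n)\to F(u)$ for some sequence $u_n\rightharpoonup u$ in $X$.

If $F=F_L$ we write $L_n\overset{\Gamma}{\to}L$, or $p_n\overset{\Gamma}{\to}L$ when $L_n=f+p_n$.

This implies variational convergence in the sense of [3]. Since the functionals are equicoercive, it also implies the convergence of their infima.

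Let $\mathcal V$ be the closure of the set of all value functions $V_L$ under locally uniform convergence on $\mathbf R^{2N}\times(0,+\infty)$. By Jensen's inequality and by concatenation of curves, every $V\in\mathcal V$ satisfies
$$Tf\Big(\frac{y-x}T\Big)\le V(x,y,T)\le Tf\Big(\frac{y-x}T\Big)+T,\tag{2.1}$$
$$V(x,z,T_1+T_2)\le V(x,y,T_1)+V(y,z,T_2).\tag{2.2}$$

**Lemma 2.2.** *The family $\mathcal V$ is locally equicontinuous. Hence it is compact and metrizable, and its topology is that of pointwise convergence.*

**Proof.** Let $(x,y,T)$ and $(x',y',T')$ lie in a fixed compact set. Let $h>0$ be small and $|T-T'|<h/2$. Take $u\in X(x,y,T)$ with $F_L(u)\le V_L(x,y,T)+h$. By (2.1), $\|u\|_\infty$ is bounded independently of $L$.

Keep $u$ on $[h,T-h]$, and complete it to an element of $X(x',y',T')$ which is affine on $[0,h]$ and on $[T-h,T']$. Estimate the two new pieces from above by (1.2), and the two removed pieces from below by (2.1). This gives
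$$V_L(x',y',T')\le V_L(x,y,T)+4h+o(1).$$
For fixed $h$, the last term tends to zero with the distance between the two triples, uniformly in $L$. □

Integral representations of Γ-limits on curves are known in greater generality [1]. We need a specific formula, which we prove by the usual argument for the metric derivative.

**Proposition 2.3.** *Let $L_n$ be Lagrangians such that $V_{L_n}\to V$, and put*
$$L(x,v)=\liminf_{h\downarrow0}\frac{V(x-hv,x+hv,2h)}{2h}.\tag{2.3}$$
*Then $L$ is a closed Lagrangian, $L_n\overset{\Gamma}{\to}L$ and $V=V_L$. Moreover, for every curve $u$ and a.e. $t$,*
$$L(u(t),\dot u(t))=\lim_{\substack{a,b\ge0\\ a+b\downarrow0}}\frac{V\big(u(t)-a\dot u(t),\,u(t)+b\dot u(t),\,a+b\big)}{a+b}.\tag{2.4}$$

**Proof.** (Step 1) The function $L$ is Borel because $V$ is continuous, and it satisfies (1.2) by (2.1). Fix a curve $u$. For $J=[t_1,t_2]$ put $\phi(J)=V(u(t_1),u(t_2),t_2-t_1)$. Let $\Psi(J)$ be the supremum of $\sum_i\phi(J_i)$ over the finite partitions of $J$. By (2.2), $\Psi$ is additive, and by (2.1), $0\le\Psi(J)\le\int_J(f(\dot u)+1)$. So $\Psi(J)=\int_Jg$ for some $g\in L^1$.

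We claim that, for a.e. $t$, $\phi(J)/|J|\to g(t)$ as $J\ni t$ shrinks to $t$. The function $\Psi-\phi$ is nonnegative and superadditive. Given $\varepsilon>0$, let $E$ be the set of points contained in arbitrarily short intervals with $(\Psi-\phi)(J)>\varepsilon|J|$. Choose a partition of $[0,T]$ with $\sum_i(\Psi-\phi)(J_i)<\eta$. By Vitali's theorem, almost all of $E$ is covered by disjoint intervals of the above kind, each contained in some $J_i$. So the outer measure of $E$ is at most $\eta/\varepsilon$. As $\eta$ is arbitrary, $E$ is null, and the claim follows from Lebesgue's differentiation theorem.

The functions $(y,z,S)\mapsto V(x+hy,x+hz,hS)/h$ belong to $\mathcal V$, so they are locally equicontinuous. At a point of differentiability of $u$ we may therefore replace $u(t-a)$ and $u(t+b)$ by their first order approximations in the claim. Thus the limit in (2.4) exists and equals $g(t)$ for a.e. $t$. Taking $a=b$ gives $g=L(u,\dot u)$. This proves (2.4), together with
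$$F_L(u)=\sup\sum_iV\big(u(t_{i-1}),u(t_i),t_i-t_{i-1}\big),\tag{2.5}$$
where the supremum is over the partitions of $[0,T]$.

(Step 2) Weak convergence of curves implies uniform convergence. So (2.5) shows that $L$ is closed and gives condition (1) of Definition 2.1.

For condition (2), fix a partition and join the points $u(t_i)$ by almost minimizers of $F_{L_n}$. By (2.5), the upper limit of the resulting actions is at most $F_L(u)$. Now let the mesh tend to zero slowly enough as $n\to\infty$. The curves so obtained are bounded in $W^{1,q}$ and agree with $u$ at the nodes, so they converge weakly to $u$. Finally $V=V_L$ by the convergence of infima. □

**Corollary 2.4.** *Let $L$ be any closed Lagrangian. Then (2.4) holds with $V=V_L$. Moreover $L_n\overset{\Gamma}{\to}L$ iff $V_{L_n}\to V_L$.*

**Proof.** Let $\widetilde L$ be given by (2.3) with $V=V_L$. Proposition 2.3, applied to the constant sequence $L$, gives $F_{\widetilde L}=F_L$ on all curves. Restricting to subintervals, we get $\widetilde L(u,\dot u)=L(u,\dot u)$ a.e. along every curve. Both assertions follow. □

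**Remark 2.5.** Formula (2.3) is local and monotone. Suppose that $V_{p_n}$ and $V_{p_n'}$ converge, and that $p_n\le p_n'$ on a fixed neighbourhood of $x$. Then the Lagrangians given by (2.3) satisfy $L(x,\cdot)\le L'(x,\cdot)$. Indeed, a curve in $X(x-hv,x+hv,2h)$ with action at most $2h(f(v)+2)$ has length $O(h)$.

To $V\in\mathcal V$ we associate
$$G(x,y,\lambda)=\lambda^{1/q}\,V(x,y,\lambda^{-1/q}),\qquad\lambda>0.\tag{2.6}$$
For $V=V_p$, rescaling time gives
$$G_p(x,y,\lambda)=\inf_{\gamma\in X(x,y,1)}\int_0^1\big[\lambda f(\dot\gamma)+p(\gamma)\big]dt.\tag{2.7}$$
Hence $G$ is symmetric in $(x,y)$ and concave in $\lambda$ whenever $V$ is a limit of functions $V_p$.

A *stationary ergodic potential* is a random potential, Lipschitz continuous with a deterministic constant, whose law is invariant and ergodic under the translations of $\mathbf R^N$. By [18, 19], the limit
$$\overline L(v)=\lim_{T\to\infty}\frac{V_p(0,Tv,T)}T\tag{2.8}$$
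exists almost surely and in mean, and it is a deterministic convex function. It is called the *effective Lagrangian*. The *effective Hamiltonian* of $f^*(\xi)-p(x)$ is $\overline H=\overline L^{\,*}$.

A smooth periodic potential becomes stationary ergodic after a uniform random translation. In this case (2.8) holds for every translate, $\overline L$ is unchanged by dilations of $p$, and $p(n\,\cdot)\overset{\Gamma}{\to}\overline L$; see [8, Chapter 15].

## 3. Limits independent of the position

Let $\mathcal K$ be the set of convex functions $L=L(v)$ on $\mathbf R^N$ satisfying (1.2), (1.3) and (1.4). It is convex and closed under locally uniform convergence.

**Theorem 3.1.** *Let $N\ge2$.*

(1) *The effective Lagrangians of stationary ergodic potentials with values in $[0,1]$ are exactly $f+1$ and the functions $L\in\mathcal K$ with $\sup(L-f)<1$. Each of them is produced by a smooth potential whose derivatives of every order are bounded.*

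(2) *The class $\mathcal K$ is the closure, under locally uniform convergence, of the set of effective Lagrangians of smooth $\mathbf Z^N$-periodic potentials with values in $[0,1]$.*

We first explain how (1.4) is used. Let $L\in\mathcal K$, $v\ne0$ and $e=v/|v|$. A supporting line of $\lambda\mapsto L(\lambda^{1/q}e)$ at $\lambda=|v|^q$ gives numbers $m$ and $s$ such that
$$L(re)\le f(mr)+s\quad\text{for all }r\in\mathbf R,\qquad L(v)=f(mv)+s.\tag{3.1}$$
By (1.2), $m\ge1$ and $0\le s\le1$. The right hand side of (3.1) is the cost of moving in the direction $e$ along a zigzag which multiplies lengths by $m$ and on which the potential equals $s$.

We shall place such zigzags in the constant potential $1$. The difficulty is to ensure that no curve, whatever its direction and speed, can use them to achieve a mean cost below $L$.

### 3.1. Channels

**Lemma 3.2.** *Let $\sigma$ be a closed segment with unit direction $e$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Let $U\supset\sigma$ be open and let $\eta>0$. There are an open set $U'$ with $\sigma\subset U'\subset U$ and a map $\Phi\in C_c^\infty(U,\mathbf R^N)$ such that, for all $\xi\in\mathbf R^N$ and $\theta\in[0,1]$,*
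$$|\xi-\theta\nabla(\xi\cdot\Phi)|\le(1+\theta\eta)|\xi|\ \text{ in }\mathbf R^N,\qquad\nabla(\xi\cdot\Phi)=\Pi\xi\ \text{ in }U'.$$

**Proof.** Assume $0\in\sigma$ and put $\chi(x)=\zeta(x\cdot e)\,\beta(|\Pi x|)$. Here $\zeta$ and $\beta$ are smooth with values in $[0,1]$. The function $\zeta$ equals $1$ near $\{x\cdot e:x\in\sigma\}$ and vanishes outside a slightly larger interval. The function $\beta$ equals $1$ near $0$, vanishes on $[\rho,+\infty)$ and satisfies $r|\beta'(r)|\le\eta/2$. Such a $\beta$ exists for every $\rho>0$, because $1/r$ is not integrable at $0$.

For small $\rho$ we have $\chi\in C_c^\infty(U)$ and $|\Pi x|\,|\nabla\chi(x)|\le\eta$. Put $\Phi(x)=\chi(x)\Pi x$. Then
$$\nabla(\xi\cdot\Phi)=\chi\,\Pi\xi+(\xi\cdot\Pi x)\nabla\chi .$$
Since $|\xi-\theta\chi\Pi\xi|\le|\xi|$ and $\chi=1$ near $\sigma$, the lemma follows. □

**Lemma 3.3.** *Let $N\ge2$ and let $\sigma,e,U$ be as in Lemma 3.2. Let $m>1$, $s\in[0,1]$, $\delta\in(0,1]$ and $\varepsilon>0$. Assume that $H:\mathbf R^N\to\mathbf R$ satisfies*
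$$H(\xi)\ge f^*(\xi)-1+\delta,\qquad H(\xi)\ge f^*\Big(\frac{\xi\cdot e}m\Big)-s\qquad\text{for all }\xi.\tag{3.2}$$
*Then there are a compact set $K\subset U$ and a smooth function $b:\mathbf R^N\to[s,1]$, equal to $1$ outside $K$, with the following properties.*

(1) *The ends of $\sigma$ are joined by a polygonal path in $U$ of length $m|\sigma|$, on which $b=s$ except for a fraction at most $\varepsilon$ of the length.*

(2) *For every $\xi\in\mathbf R^N$ there is a smooth function $w$, supported in $K$, such that*
$$f^*(\xi+\nabla w(x))\le H(\xi)+b(x)\quad\text{for all }x.\tag{3.3}$$

**Proof.** (Step 1) Set
$$\alpha=\arccos\frac1m,\qquad\kappa=\sin\frac\alpha2,\qquad M=\frac2{\kappa^2},\qquad\eta=\frac{\delta}{2^{q'}M}.$$
Apply Lemma 3.2 to $\sigma,U,\eta$, and call the resulting set and map $U_0$ and $\Phi_0$.

Since $N\ge2$, we can join the ends of $\sigma$ by a simple zigzag contained in $U_0$ whose sides make the angle $\alpha$ with $e$. Its length is $m|\sigma|$. Remove a fraction at most $\varepsilon$ of it around the vertices, leaving disjoint closed segments $\sigma_1,\dots,\sigma_k$. Their unit directions $e_j$ satisfy $e_j\cdot e=1/m$.

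Apply Lemma 3.2, with the same $\eta$, to these segments and to disjoint neighbourhoods of them contained in $U_0$. We obtain sets $U_j$ and maps $\Phi_j$, $1\le j\le k$. Choose a smooth $b$ with values in $[s,1]$, equal to $s$ on every $\sigma_j$, and such that $1-b$ has compact support in $U_1\cup\dots\cup U_k$. Let $K$ be the union of the supports of $1-b,\Phi_0,\dots,\Phi_k$. Then (1) holds.

(Step 2) We prove (2). Since $(1+t)^{q'}\le1+2^{q'}t$ on $[0,1]$, for $0\le j\le k$ and $\theta\in[0,1]$ we have
$$f^*\big(\xi-\theta\nabla(\xi\cdot\Phi_j)\big)\le f^*(\xi)+\delta\qquad\text{whenever }\theta f^*(\xi)\le M.\tag{3.4}$$
In each of the two cases below, (3.4) will give $f^*(\xi+\nabla w)\le f^*(\xi)+\delta$ everywhere. By the first inequality in (3.2), this proves (3.3) where $b=1$. It will remain to check (3.3) on $U_1\cup\dots\cup U_k$.

*First case: $f^*(\xi)\le M$.* Put $\xi'=(\xi\cdot e)e$ and
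$$w=-\xi\cdot\Phi_0-\sum_{j=1}^k\xi'\cdot\Phi_j .$$
Outside $U_0$ only the first term contributes, and (3.4) applies with $\theta=1$. In $U_0$ we have $\xi+\nabla w=\xi'-\sum_{j\ge1}\nabla(\xi'\cdot\Phi_j)$. The terms of the sum have disjoint supports and $f^*(\xi')\le f^*(\xi)$, so (3.4) applied to $\xi'$ gives the same bound.

In $U_j$, $j\ge1$, we have $\xi+\nabla w=(\xi'\cdot e_j)e_j$. This vector has norm $|\xi\cdot e|/m$. So (3.3) follows from the second inequality in (3.2) and from $b\ge s$.

*Second case: $f^*(\xi)>M$.* Put $\theta=M/f^*(\xi)$. If the angle between the lines $\mathbf R\xi$ and $\mathbf Re$ is at least $\alpha/2$, take $w=-\theta\,\xi\cdot\Phi_0$. Otherwise the angle between $\mathbf R\xi$ and every $\mathbf Re_j$ is at least $\alpha/2$, and we take $w=-\theta\sum_{j\ge1}\xi\cdot\Phi_j$. With either choice (3.4) applies.

On $U_j$, $j\ge1$, we have $\xi+\nabla w=\xi-\theta\Pi\xi$, where $\Pi$ is the projection onto $e^\perp$ or onto $e_j^\perp$ respectively, and $|\Pi\xi|\ge\kappa|\xi|$. Hence
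$$|\xi+\nabla w|^2=|\xi|^2-(2\theta-\theta^2)|\Pi\xi|^2\le(1-\theta\kappa^2)|\xi|^2 .$$
As $q'>1$, it follows that on $U_j$
$$f^*(\xi+\nabla w)\le(1-\theta\kappa^2)^{1/2}f^*(\xi)\le f^*(\xi)-\frac{\kappa^2M}2=f^*(\xi)-1\le H(\xi).$$
This proves (3.3). □

### 3.2. Effective Lagrangians

Fix $L\in\mathcal K$ with $\delta=1-\sup(L-f)>0$, and let $H=L^*$. A *cell of side $R$* is a smooth function $b:[0,R]^N\to[0,1]$, together with a compact set $K\subset(0,R)^N$ called its *carrier*, such that $b=1$ outside $K$ and property (2) of Lemma 3.3 holds. We identify a cell with its periodic extension, which is smooth.

The constant $1$ is a cell with empty carrier. A dilation $b(\cdot/t)$ of a cell is a cell, as one sees by replacing $w$ with $tw(\cdot/t)$.

**Lemma 3.4.** *Let $N\ge2$, $v\in\mathbf Q^N\setminus\{0\}$ and $\varepsilon>0$. There is a cell of side $1$ whose carrier has measure less than $\varepsilon$ and whose effective Lagrangian at $v$ is less than $L(v)+\varepsilon$.*

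**Proof.** Take $m$ and $s$ from (3.1), and increase $m$ slightly so that $m>1$ and $f(mv)+s<L(v)+\varepsilon$. The inequality in (3.1) is preserved. Taking Legendre transforms in it and in $L\le f+1-\delta$, we obtain (3.2).

A line with direction $v$ through a point of $(0,1)^N$ projects onto a simple closed curve in $\mathbf R^N/\mathbf Z^N$. Apart from finitely many points, this curve consists of finitely many disjoint open segments in $(0,1)^N$. Shorten them slightly to closed segments, and choose disjoint neighbourhoods of these in $(0,1)^N$ with total measure less than $\varepsilon$. Apply Lemma 3.3 in each neighbourhood, and put $b=1$ elsewhere. The functions $w$ have disjoint supports and can be added, so $b$ is a cell.

Travel along the zigzags at speed $m|v|$, and along the rest of the line at speed $|v|$. This motion is periodic on the torus and has mean velocity $v$. Its kinetic energy is at most $f(mv)$. The potential along it equals $s$ except for a fraction of the time which can be made arbitrarily small. The conclusion follows from (2.8). □

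**Proof of Theorem 3.1.** (Step 1: necessity) Let $p$ be stationary ergodic. Then $\overline L$ is convex and satisfies (1.2). It is even by stationarity and by the symmetry of $V_p$. By (2.6) and (2.8),
$$\overline L(\lambda^{1/q}v)=\lim_{R\to\infty}\mathbf E\,G_p(0,Rv,R^{-q}\lambda),$$
which is concave in $\lambda$. So $\overline L\in\mathcal K$. Testing with straight lines gives $\overline L\le f+\mathbf E\,p(0)$. Hence either $\sup(\overline L-f)<1$, or $p\equiv1$ almost surely and $\overline L=f+1$.

(Step 2: a sequence of cells) Let $L\in\mathcal K$ with $\sup(L-f)<1$. Let $v_1,v_2,\dots$ be a sequence in $\mathbf Q^N\setminus\{0\}$ which takes every value of this set infinitely often. Let $b_k$ be the cell given by Lemma 3.4 for $v_k$ and $\varepsilon=2^{-k}$, with carrier $K_k$.

We define cells $c_k$ of side $R_k$, starting from $c_0=1$ and $R_0=1$. Put $R_k=n_kR_{k-1}$, where the integer $n_k\ge2$ is so large that:

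- the closed cubes of the grid of mesh $1/n_k$ which meet $K_k$ have total volume less than $2^{-k}$;
- the derivatives of $b_k(\cdot/R_k)$ of orders $1,\dots,k$ are bounded by $1$.

Divide $[0,R_k]^N$ into closed cubes of side $R_{k-1}$, and call such a cube *new* if it meets $R_kK_k$. Put $c_k=b_k(\cdot/R_k)$ on the new cubes and $c_k=c_{k-1}$ on the others.

The set $R_kK_k$ and the carriers of the retained copies of $c_{k-1}$ are pairwise disjoint compact sets. Hence $c_k$ is a cell. The derivatives of $c_k$ of any given order are bounded uniformly in $k$. Moreover $c_k\le b_k(\cdot/R_k)$, because the latter function equals $1$ on the cubes which are not new. So the effective Lagrangian $\overline L_k$ of $c_k$ satisfies
$$\overline L_k(v_k)\le L(v_k)+2^{-k}.\tag{3.5}$$

(Step 3: the random potential) Let $\Omega$ be the set of sequences $\omega=(\omega_k)$, with $\omega_k\in\mathbf R^N/R_k\mathbf Z^N$, such that $\omega_k$ projects onto $\omega_{k-1}$. It is a compact group, and we endow it with its Haar probability measure. The group $\mathbf R^N$ acts on $\Omega$ by translations. This action is ergodic. Indeed, the conditional expectation of a bounded invariant function given $\omega_k$ is translation invariant on a torus, hence constant, and these conditional expectations converge to the function.

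Put $p_k(x)=c_k(x+\omega_k)$. Given $\omega_{k-1}$, the point $x+\omega_k$ is equally likely to lie in each of the $n_k^N$ half-open cubes of side $R_{k-1}$. Therefore
$$\mathbf P\big(p_k(x)\ne p_{k-1}(x)\mid\omega_{k-1}\big)<2^{-k}\quad\text{for every }x.\tag{3.6}$$
Similarly, $p_k$ and $p_{k-1}$ differ somewhere on a given ball of radius $R_{k-1}/2$ with probability at most $2^{N-k}$. By the Borel–Cantelli lemma, almost surely the sequence $p_k$ is eventually constant on every bounded set. Its limit $p$ is a smooth stationary ergodic potential with bounded derivatives of every order. Let $\overline L$ be its effective Lagrangian.

(Step 4: lower bound) Fix $\xi$ and $k$, and let $w$ be the periodic function satisfying (3.3) for the cell $c_k$. For $u\in X(0,Tv,T)$, Young's inequality gives
$$f(\dot u)+p_k(u)\ge\big(\xi+\nabla w(u+\omega_k)\big)\cdot\dot u-H(\xi).$$
Hence
$$V_{p_k}(0,Tv,T)\ge T\big(\xi\cdot v-H(\xi)\big)+w(Tv+\omega_k)-w(\omega_k).$$
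The last two terms cancel in expectation. Taking the supremum over $\xi$, we obtain
$$\mathbf E\,V_{p_k}(0,Tv,T)\ge TL(v).$$
For fixed $T$ and $v$, the value function depends only on the restriction of the potential to a fixed ball. By bounded convergence, the same inequality holds for $p$. Thus $\overline L_k\ge L$ and $\overline L\ge L$.

(Step 5: upper bound) Fix $\omega_k$, and use a minimizer of $I(\cdot,p_k)$ in $X(0,Tv,T)$ as a competitor for $p$. By (3.6) and Fubini's theorem,
$$\mathbf E\big[V_p(0,Tv,T)\mid\omega_k\big]\le V_{p_k}(0,Tv,T)+T\sum_{j>k}2^{-j}.$$
So $\overline L\le\overline L_k+2^{-k}$. By (3.5) and the choice of $(v_k)$, we get $\overline L\le L$ on $\mathbf Q^N\setminus\{0\}$, and then everywhere by continuity. This proves (1).

The same argument gives $\overline L_j\le\overline L_k+2^{-k}$ for $j>k$. Hence $\overline L_j\to L$ on $\mathbf Q^N\setminus\{0\}$, and locally uniformly by convexity. After a dilation, $c_j$ is $\mathbf Z^N$-periodic. Finally, an arbitrary $L\in\mathcal K$ is the limit as $\delta\downarrow0$ of $(1-\delta)L+\delta f$, to which the construction applies. Together with Step 1, this proves (2). □

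We now drop the normalization of the range and pass to Hamiltonians.

**Corollary 3.5.** *Let $N\ge2$ and $H:\mathbf R^N\to\mathbf R$. The following are equivalent.*

(1) *$H$ is the effective Hamiltonian of $f^*(\xi)-p(x)$ for some bounded, real valued, stationary ergodic potential $p$.*

(2) *$H-f^*$ is bounded, and $H$ is the supremum of a family of functions $\xi\mapsto|a\cdot\xi|^{q'}+c$, with $a\in\mathbf R^N$ and $c\in\mathbf R$.*

*The potential in* (1) *can be taken smooth, with bounded derivatives of every order.*

**Proof.** For $\mu>0$, the effective Lagrangian of $\mu p+c$ is $\mu\overline L(\mu^{-1/q}v)+c$. So, by Theorem 3.1, (1) holds iff $H=L^*$ for a convex $L$ which satisfies (1.3) and (1.4) and has $L-f$ bounded.

For such an $L$, the function $H-f^*$ is bounded. For every unit vector $e$ and every $r\ne0$, $L(re)$ is the infimum of $f(mr)+s$ over the pairs $(m,s)$ given by the supporting lines in the direction $e$, as in (3.1). Hence
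$$H(\xi)=\sup_{e,m,s}\ \sup_{r\ne0}\big[r\,\xi\cdot e-f(mr)-s\big]=\sup_{e,m,s}\Big[f^*\Big(\frac{\xi\cdot e}m\Big)-s\Big].$$
This gives (2).

Conversely, write $H(\xi)=\sup_i[f^*(a_i\cdot\xi)-s_i]$ and put $L=H^*$. Then $L$ is convex and even, $H=L^*$, and $L-f$ is bounded. We have $H=g^*$, where $g(v)=\inf\{f(r)+s_i:v=ra_i\}$. Since $L=g^{**}$ is finite everywhere, it coincides with the convex envelope of $g$. By the homogeneity of $f$,
$$L(\lambda^{1/q}v)=\inf\Big\{\sum_jt_j\big(\lambda f(r_j)+s_{i_j}\big):\ t_j\ge0,\ \sum_jt_j=1,\ \sum_jt_jr_ja_{i_j}=v\Big\},$$
where the sums are finite. This is an infimum of affine functions of $\lambda$, so (1.4) holds. □

## 4. The general case

**Theorem 4.1.** *Let $N\ge2$, and let $F$ be a functional defined on all curves. The following are equivalent.*

(1) *$F$ is the Γ-limit of $I(\cdot,p_n)$ for some Borel potentials $p_n:\mathbf R^N\to[0,1]$.*

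(2) *$F$ is the Γ-limit of $I(\cdot,p_n)$ for some smooth potentials $p_n:\mathbf R^N\to[0,1]$.*

(3) *$F=F_L$ for a closed Lagrangian $L$ satisfying* (1.3) *and* (1.4).

*Every sequence of potentials has a subsequence along which $I(\cdot,p_n)$ Γ-converges.*

**Proof.** The last assertion follows from Lemma 2.2 and Proposition 2.3. The limit is $F_L$, with $L$ closed and given by (2.3). A change of the variable $h$ in (2.3) gives
$$L(x,\lambda^{1/q}v)=\liminf_{h\downarrow0}G\big(x-hv,x+hv,(2h)^{-q}\lambda\big).$$
The function $G$ is symmetric and concave in its last variable, and a lower limit of concave functions is concave. So (1) implies (3). Clearly (2) implies (1).

Assume (3). Let $\mathcal V_0$ be the closure in $\mathcal V$ of the set of functions $V_p$ with $p$ a smooth potential. By Corollary 2.4 it suffices to show that $V=V_L$ belongs to $\mathcal V_0$.

(Step 1) Call a Lagrangian $L'$ *simple* if there are disjoint compact sets $K_1,\dots,K_k$ and functions $\ell_1,\dots,\ell_k\in\mathcal K$ such that
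$$L'(x,v)=\ell_i(v)\ \text{ if }x\in K_i,\qquad L'(x,v)=f(v)+1\ \text{ if }x\notin\bigcup_iK_i.$$
We show that $V_{L'}\in\mathcal V_0$.

For small $\rho>0$, the closed $\rho$-neighbourhoods $K_i^\rho$ are disjoint. Let $L^\rho$ be the simple Lagrangian defined by these sets and the same $\ell_i$. It is lower semicontinuous and convex in $v$, hence closed. Moreover $L^\rho$ increases to $L'$ as $\rho\downarrow0$. Minima converge along increasing sequences of coercive lower semicontinuous functionals, so $V_{L^\rho}\to V_{L'}$.

By Jensen's inequality, $V_\ell(x,y,T)=T\ell((y-x)/T)$ for $\ell\in\mathcal K$. In particular, formula (2.3) applied to $V_\ell$ returns $\ell$. By Theorem 3.1(2), $V_\ell\in\mathcal V_0$. So there are smooth potentials $p_{i,n}$ with $V_{p_{i,n}}\to V_{\ell_i}$.

Take smooth functions $\chi_i$ with values in $[0,1]$, equal to $1$ near $K_i$ and supported in $K_i^\rho$. Put
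$$p_n=1-\sum_i\chi_i\,(1-p_{i,n}).$$
Along a subsequence, $V_{p_n}\to V_{\widetilde L}\in\mathcal V_0$, with $\widetilde L$ given by (2.3). We have $p_n=p_{i,n}$ near $K_i$, $p_n\ge p_{i,n}$ near $K_i^\rho$, and $p_n=1$ outside $\bigcup_iK_i^\rho$. By Remark 2.5, $L^\rho\le\widetilde L\le L'$. Hence $V_{L^\rho}\le V_{\widetilde L}\le V_{L'}$, and the claim follows as $\rho\downarrow0$.

(Step 2) Fix finitely many triples $(x_j,y_j,T_j)$, and let $u_j$ minimize $F_L$ on $X(x_j,y_j,T_j)$. Let $\Sigma$ be the union of the images of the $u_j$. It is a compact rectifiable set of finite length.

We use two standard consequences of the area formula and of the locality of approximate tangent lines [2, Chapter 2]. There is a Borel field $\tau$ of unit vectors on $\Sigma$ such that, for every curve $u$, we have $\dot u\in\mathbf R\,\tau(u)$ a.e. on $u^{-1}(\Sigma)$. Moreover $\dot u=0$ a.e. on $u^{-1}(Z)$ whenever $\mathcal H^1(Z)=0$.

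By Corollary 2.4, we may apply (2.4) to the reparametrizations of the nonconstant $u_j$ with constant rational speed, and to constant curves. By (1.3), $V$ is symmetric, so the orientation of $\tau$ is irrelevant. We obtain a Borel set $Z\subset\Sigma$ with $\mathcal H^1(Z)=0$ such that, for all $x\in\Sigma\setminus Z$ and all rational $r\ge0$,
$$\psi_x(r):=L(x,r\tau)=\lim_{\substack{a,b\ge0\\a+b\downarrow0}}\frac{V(x-ar\tau,x+br\tau,a+b)}{a+b},\qquad\tau=\tau(x).\tag{4.1}$$

Fix such an $x$. By (2.2),
$$V(x-hr_1\tau,x+hr_2\tau,2h)\le V(x-hr_1\tau,x,h)+V(x,x+hr_2\tau,h),$$
$$V(x,x,2h)\le2V(x,x+hr\tau,h).$$
Dividing by $2h$ and using (4.1), we get for rational $r_1,r_2,r\ge0$
$$\psi_x\Big(\frac{r_1+r_2}2\Big)\le\frac{\psi_x(r_1)+\psi_x(r_2)}2,\qquad\psi_x(0)\le\psi_x(r).$$
By (1.4), the function $\psi_x(r)=L(x,r\tau)$ is continuous on $(0,+\infty)$. So it is convex there. The first inequality with $r_1=0$ gives $\psi_x(0+)\le\psi_x(0)$, and the second gives the opposite inequality. Thus $\psi_x$ is continuous, convex and nondecreasing on $[0,+\infty)$.

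Define $\ell^x(v)=\psi_x(|v|)$ for $x\in\Sigma\setminus Z$, and $\ell^x(v)=f(v)+L(x,0)$ for $x\in Z$. Then $\ell^x\in\mathcal K$ for all $x\in\Sigma$, and for every curve $u$
$$L(u(t),\dot u(t))=\ell^{u(t)}(\dot u(t))\quad\text{for a.e. }t\in u^{-1}(\Sigma).\tag{4.2}$$

(Step 3) The function $\ell^x-f$ is a bounded, continuous, concave function of $|v|^q$. It therefore has a limit at infinity, and can be regarded as an element of the separable space $C([0,+\infty])$. Given $\varepsilon>0$, we can thus split $\Sigma$ into countably many Borel sets $E_i$, and find $\ell_i\in\mathcal K$, such that $\sup_v|\ell^x(v)-\ell_i(v)|\le\varepsilon$ for all $x\in E_i$.

Consider the finite Borel measure $\mu(E)=\sum_j|u_j^{-1}(E)|$. By inner regularity, there are finitely many compact sets $K_i\subset E_i$ with $\mu(\Sigma\setminus\bigcup_iK_i)\le\varepsilon$. Let $L'$ be the simple Lagrangian defined by the $K_i$ and the $\ell_i$. By (4.2) and (1.2),
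$$F_{L'}(u)\ge F_L(u)-\varepsilon T\quad\text{for every curve }u\text{ on }[0,T],$$
$$F_{L'}(u_j)\le F_L(u_j)+\varepsilon T_j+\varepsilon\quad\text{for every }j.$$
So $|V_{L'}-V_L|\le\varepsilon(T_j+1)$ at each of the chosen triples. By Step 1 and Lemma 2.2, $V_L\in\mathcal V_0$. □

**Remark 4.2.** In particular, every continuous $L$ such that $L(x,\cdot)\in\mathcal K$ for all $x$ is the Γ-limit of a sequence of smooth potentials.

## 5. Wellposedness by perturbations

In this section $N\ge1$. Let $p_n$ be Borel potentials and let $p_0$ be a lower semicontinuous potential. As in [3, 23], a sequence $u_n\in X(x,y,T)$ is *asymptotically minimizing* if $I(u_n,p_n)-V_{p_n}(x,y,T)\to0$.

We say that $I(\cdot,p_0)$ is *wellposed along* $(p_n)$ if, for all $(x,y,T)$, every subsequence of an asymptotically minimizing sequence has a further subsequence converging strongly in $W^{1,q}$ to a minimizer of $I(\cdot,p_0)$ on $X(x,y,T)$. When the minimizer is unique, this means that the whole sequence converges strongly to it.

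The concavity behind (1.4) also determines the kinetic energy of such sequences.

**Lemma 5.1.** *Let $V_{p_n}\to V$, and let $G$ be given by (2.6). Assume that $G(x,y,\cdot)$ is differentiable at $\lambda=T^{-q}$. Then every asymptotically minimizing sequence in $X(x,y,T)$ satisfies*
$$\frac1T\int_0^Tf(\dot u_n)\,dt\to\lambda\,\partial_\lambda G(x,y,\lambda).$$

**Proof.** Put $\gamma_n(t)=u_n(Tt)$ and $k_n=\int_0^1f(\dot\gamma_n)\,dt$. The left hand side equals $\lambda k_n$ and is bounded. By (2.7), for every $\mu>0$,
$$G_{p_n}(x,y,\mu)\le G_{p_n}(x,y,\lambda)+(\mu-\lambda)k_n+o(1).$$
So every cluster point of $(k_n)$ is a supergradient of $G(x,y,\cdot)$ at $\lambda$. □

**Theorem 5.2.** *The following are equivalent.*

(1) *$I(\cdot,p_0)$ is wellposed along $(p_n)$.*

(2) *There are constants $c_n$ such that $I(\cdot,p_n-c_n)$ Γ-converges to $I(\cdot,p_0)$.*

*If $p_0$ is continuous, they are also equivalent to the following.*

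(3) *There are constants $c_n$ such that*
$$\liminf_n\,(p_n(x_n)-c_n)\ge p_0(x)\quad\text{whenever }x_n\to x,\tag{5.1}$$
*and such that any two points $x\ne y$ are joined by rectifiable paths $\gamma_n$ with*
$$\operatorname{length}(\gamma_n)\to|y-x|,\qquad\limsup_n\int_{\gamma_n}(p_n-c_n)\,ds\le\int_{[x,y]}p_0\,ds.\tag{5.2}$$

**Proof.** (Step 1) Assume (1), and consider a subsequence along which $V_{p_n}\to V$. Fix $x,y$ and a point $\lambda$ at which both $G(x,y,\cdot)$ and $G_{p_0}(x,y,\cdot)$ are differentiable. Along a further subsequence, an asymptotically minimizing sequence in $X(x,y,\lambda^{-1/q})$ converges strongly to a minimizer $u$ of $I(\cdot,p_0)$. Apply Lemma 5.1 to this sequence, and also to the constant sequences $p_0$ and $u$. It follows that the two derivatives at $\lambda$ agree.

Both functions are concave, so their difference does not depend on $\lambda$. That is,
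$$V(x,y,T)=V_{p_0}(x,y,T)+c(x,y)\,T .$$
By (2.2), $V(x,y,T+2)\le V(x',y',T)+C$, with $C$ independent of $T$. So $\limsup_{T\to\infty}V(x,y,T)/T$ does not depend on $(x,y)$. The same is true of $V_{p_0}$. Hence $c$ is constant.

Put $c_n=V_{p_n}(0,0,1)-V_{p_0}(0,0,1)$. We have shown that $V_{p_n}-c_nT\to V_{p_0}$ along every subsequence for which $V_{p_n}$ converges. By compactness this holds for the whole sequence, and (2) follows from Corollary 2.4.

(Step 2) In both (2) and (3) the constants $c_n$ are necessarily bounded. Enlarging the range of the potentials, we may assume from now on that $c_n=0$.

Assume (2), and let $x_n\to x$. Since $V_{p_n}(x_n,x_n,h)\le hp_n(x_n)$, we have $\liminf_np_n(x_n)\ge V_{p_0}(x,x,h)/h$. Letting $h\downarrow0$ and using (2.4) for a constant curve, we obtain (5.1).

Now let $u_n\rightharpoonup u$ with $I(u_n,p_n)\to I(u,p_0)$. By convexity, and by (5.1) and Fatou's lemma,
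$$\liminf_n\int_0^T f(\dot u_n)\ge\int_0^T f(\dot u),\qquad\liminf_n\int_0^T p_n(u_n)\ge\int_0^T p_0(u).$$
The sums converge, so each term converges. By the uniform convexity of $L^q$, $u_n\to u$ strongly.

Every subsequence of an asymptotically minimizing sequence has a further subsequence of this kind, with $u$ a minimizer. This proves (1). Applying the same observation to a sequence given by Definition 2.1(2) for the affine curve from $x$ to $y$, we obtain (5.2). So (2) also implies (3).

(Step 3) Assume (3), with $p_0$ continuous. By (5.1), Fatou's lemma and equicoercivity, $\liminf_nV_{p_n}\ge V_{p_0}$.

Let $u\in X(x,y,T)$ be piecewise affine with nonzero slopes. Replace each affine piece by the paths in (5.2), travelled at constant speed in the same time. This gives $\limsup_nV_{p_n}(x,y,T)\le I(u,p_0)$. Such curves are strongly dense in $X(x,y,T)$, and $I(\cdot,p_0)$ is strongly continuous. So $V_{p_n}\to V_{p_0}$, which gives (2). □

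## 6. Examples

Throughout this section $q=2$, and $N\ge2$ unless otherwise stated.

**Example 6.1.** Strong stability can fail on a prescribed set of boundary data while uniform stability holds for all data. Let $g$ be even, positively homogeneous of degree two, and smooth and positive outside the origin. Put
$$L(v)=\tfrac12|v|^2+\varepsilon\big[1-(1-g(v))_+^3\big].$$
The bracket has a Lipschitz gradient. So, for small $\varepsilon>0$, $L$ is strictly convex and belongs to $\mathcal K$. By Theorem 4.1 there are smooth potentials with $p_n\overset{\Gamma}{\to}L$.

For all $(x,y,T)$, every asymptotically minimizing sequence converges uniformly to the affine curve with velocity $v=(y-x)/T$, which is the minimizer of $I(\cdot,0)$. Here $G(x,y,\lambda)=L(\sqrt\lambda\,(y-x))$, and Lemma 5.1 gives
$$\int_0^T|\dot u_n-v|^2dt\to6\,\varepsilon\,T\,g(v)\,(1-g(v))_+^2 .$$
Thus convergence in $W^{1,2}$ fails exactly when $v\ne0$ belongs to $\{g<1\}$. This set can be any symmetric star-shaped domain with a smooth positive radial function.

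**Example 6.2.** Condition (1.4) does not follow from the other conditions. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty)$. For small $\varepsilon>0$, the function $L(v)=\frac12|v|^2+\varepsilon\psi(|v|)$ is smooth, radial and uniformly convex, and it satisfies (1.2).

It violates (1.4). Hence $G(0,v,\lambda)=L(\sqrt\lambda\,v)$ is not concave in $\lambda$ for $v\neq0$. By (2.7), $L$ is not the Γ-limit of any uniformly bounded sequence of potentials.

**Example 6.3.** Let $h$ be any norm with $h\le|\cdot|$. By Corollary 3.5,
$$H(\xi)=\max\big\{\tfrac12|\xi|^2-1,\ \tfrac12h(\xi)^2\big\}$$
is the effective Hamiltonian of a smooth stationary ergodic potential.

For $N=2$ and $h(\xi)=\max_i|\xi_i|$, its low level sets are squares. For a smooth periodic potential in the plane, the level curves of $\overline H$ above its minimum are of class $C^1$ ([10]; see also [15]). So the ergodic range is strictly larger than the smooth periodic range.

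For $N=1$, the classical formula $|\xi|=\mathbf E\sqrt{2(\overline H(\xi)+p(0))}$ holds wherever $\overline H>\min\overline H$, and it shows that $\overline H$ is smooth there. This excludes the above $H$ with $h(\xi)=|\xi|/2$. So Corollary 3.5 fails in dimension one.

**Example 6.4.** By [17, Theorem 1.1], a continuous periodic potential with $\overline H(\xi)\equiv\frac12|\xi|^2$ vanishes identically. Apply the construction of Theorem 3.1 to $L=f$. It yields a smooth stationary ergodic potential with this same effective Hamiltonian, and by (3.6) it satisfies $p(0)=1$ with positive probability. So this rigidity does not extend to stationary ergodic media.
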